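\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\bH}{\mathbf H}\newcommand{\bS}{\mathbf S}\newcommand{\bI}{\mathbf I}
\newcommand{\bD}{\mathbf D}\newcommand{\bP}{\mathbf P}\newcommand{\bY}{\mathbf Y}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}\newcommand{\bq}{\mathbf q}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
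\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}\newcommand{\bth}{\bm\theta}
\newcommand{\bxb}{\bar{\mathbf x}}\newcommand{\sbar}{\bar\sigma}
\newcommand{\zt}{\tilde z}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On the Limits of State Evolution for Approximate Message Passing with Online Onsager Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study approximate message passing (AMP) for the noisy linear model with a real i.i.d.\ Gaussian matrix and $K$ unknowns, when the Onsager coefficient is computed online, as the empirical average of the derivative of the denoiser plus a boundary term for its jumps.
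State evolution (SE) was recently proven for this coefficient with fixed denoisers and a fixed number of iterations, and we show that neither restriction can be dropped.
First, for every $T_K\to\infty$, however slow, we construct one sequence of smooth $1$-Lipschitz denoisers with which, almost surely for all large $K$, AMP is a constant distance from SE within $T_K$ iterations.
With the offline coefficient, the same denoisers follow SE uniformly over all iterations.
Next, for a bounded prior, no jumps and a fixed number of at least two iterations, we find the exact threshold: SE holds uniformly over the $1$-Lipschitz denoisers with $|\eta(0)|\le1$ and $|\eta''|\le M_K$ if and only if $\log M_K=o(K)$, and deviations are then exponentially rare.
Finally, this exponential bound does not survive hard decisions: two sign steps and two smooth steps with $|\eta''|\le K^9$ can give a constant deviation with probability at least $1/(7\sqrt K)$.
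\end{abstract}

\section{Introduction}
Approximate message passing (AMP) \cite{dmm} owes its tractability to the Onsager correction, which makes the input of each denoiser $\eta_t$ look like the signal in Gaussian noise, with a variance predicted by state evolution (SE) \cite{bm,bolthausen}.
The coefficient of this correction can be computed \emph{offline}, from the SE trajectory, or \emph{online}, by averaging $\eta_t'$ over the current iterate.
The two have the same limit and are usually treated as interchangeable.

Ranasinghe, Takahashi and de Abreu \cite{rta} recently extended both versions to denoisers with jumps.
Their online coefficient adds a boundary term to the empirical average, and it avoids an error floor that the offline coefficient shows in their simulations.
Their theorem covers a fixed number $T$ of fixed, piecewise continuously differentiable denoisers, and they list rates and a $T$ growing with the number $K$ of unknowns as future work.

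Existing results for Lipschitz denoisers suggest that both extensions should be possible.
Rush and Venkataramanan \cite{rv} prove exponential concentration for the online coefficient, reaching $T=o(\log K/\log\log K)$.
They assume that $\eta_t''$ is bounded outside a finite set, and stop the algorithm before the SE covariance degenerates.
Li and Wei \cite{lw} reach $K/\mathrm{polylog}\,K$ iterations for specific nonlinearities, such as soft thresholding.
For deterministic coefficients, Reeves \cite{reeves} reaches $T=o(\log K)$ using only Lipschitz constants and the conditioning of the SE covariance.
To our knowledge, it was not known whether the online coefficient can actually fail in the absence of such extra assumptions.

We show that it can, for every load and every positive noise level. Our contributions are the following:
\begin{itemize}
\item We construct in Section~\ref{sec:steer} a denoiser whose online coefficient, a single scalar, moves all $K$ entries of the next iterate into a prescribed set of small measure. As a result, the fixed $T$ of \cite[Thm.~1(b)]{rta} cannot be replaced by any $T_K\to\infty$ (Theorem~\ref{thm:horizon}). The denoisers are smooth, so this applies to classical AMP \cite{bm} as well.
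\item For a bounded prior, a fixed $T\ge2$ and uniformly Lipschitz denoisers, we prove that SE holds uniformly exactly when the bound on $\eta_t''$ is subexponential in $K$ (Theorem~\ref{thm:threshold} and Corollary~\ref{cor:iff}). The positive half gives exponential concentration, with no condition on the SE covariance.
\item For a bounded prior, we show that jumps destroy this concentration even when $\eta_t''$ is polynomial in $K$ (Theorem~\ref{thm:jump}). The cause is an interaction between the two terms of the coefficient of \cite{rta}.
\end{itemize}

\emph{Notation:} We write $\av{\bu}$ for the mean of the entries of $\bu$, and apply scalar functions entrywise.
The variables $x\sim p$ and $\zt\sim\mathcal N(0,1)$ are independent, $W_2$ is the Wasserstein-2 distance, and $[u]_\tau\triangleq\tau\lfloor u/\tau\rfloor$.
The matrix $\bm\Pi^\perp_{\bu,\bv}$ projects onto the orthogonal complement of the listed vectors.
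Smooth means $C^\infty$.

\section{AMP with Online and Offline Coefficients}\label{sec:model}
We use the model of \cite{rta}.
Let $\by=\bH\bx+\bz\in\R^N$, with independent entries $H_{nk}\sim\mathcal N(0,1/N)$, $x_k\sim p$ and $z_n\sim\mathcal N(0,\sigma_z^2)$, where $\sigma_z>0$ and $0<E_d\triangleq\E[x^2]<\infty$.
The load $\alpha=K/N$ is fixed.
All sizes are cut from the same infinite arrays, which gives meaning to almost sure (a.s.) statements.
From $\bx^0=\mathbf 0$, $\br^0=\mathbf 0$ and $b_0=0$, AMP iterates
\begin{equation}\label{eq:amp}
\begin{aligned}
\br^t&=\by-\bH\bx^{t-1}+\alpha b_{t-1}\br^{t-1},\\
\bxb^t&=\bx^{t-1}+\bH\tp\br^t,\qquad \bx^t=\eta_t(\bxb^t).
\end{aligned}
\end{equation}
We call $\bxb^t$ the cavity, and set $\hat\sigma_t\triangleq\norm{\br^t}/\sqrt N$, $\ba\triangleq\bH\tp\by=\bxb^1$ and $\bS\triangleq\bH\tp\bH$.
SE starts from $\sbar_1^2=\sigma_z^2+\alpha E_d$ and reads
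\begin{equation}\label{eq:se}
\sbar_{t+1}^2=\sigma_z^2+\alpha\,\E\big[(\eta_t(x+\sbar_t\zt)-x)^2\big].
\end{equation}

Each $\eta_t$ is continuously differentiable with bounded derivative outside finitely many points $\beta_{t,j}$.
At these points it jumps by $\Delta_{t,j}$, takes a value between its one-sided limits, and is assigned the derivative zero.
With $f_\sigma$ the density of $x+\sigma\zt$, the offline and online coefficients are, respectively,
\begin{align}
\bar b_t&\triangleq\E[\zt\,\eta_t(x+\sbar_t\zt)]/\sbar_t,\label{eq:off}\\
\hat b_t&\triangleq\av{\eta_t'(\bxb^t)}+\textstyle\sum_j\Delta_{t,j}f_{\hat\sigma_t}(\beta_{t,j}).\label{eq:on}
\end{align}
These are the distributional and SE-corrected coefficients of \cite{rta}.
Without jumps, $\bar b_t=\E[\eta_t'(x+\sbar_t\zt)]$, and $\hat b_t$ is the standard coefficient of \cite{dmm,bm}.
We measure the distance from SE by
\[
e_t\triangleq|\hat\sigma_t-\sbar_t|+W_2(\hat\mu_t,\mu_t),
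\]
where $\hat\mu_t$ is the empirical law of the pairs $(x_k,\bar x_k^t)$ and $\mu_t$ is the law of $(x,x+\sbar_t\zt)$.

\begin{lemma}[{\cite[Thm.~1]{rta}, \cite[Thm.~2]{bm}}]\label{lem:known}
Fix $t$ and the denoisers. With either coefficient, a.s., $e_t\to0$, $b_t\to\bar b_t$, and $\int\psi\,d\hat\mu_t\to\int\psi\,d\mu_t$ for every Borel $\psi$ of quadratic growth that is continuous $\mu_t$-almost everywhere.
If there are no jumps and the coefficient is online, then also $\bz\tp\br^t/N\to\sigma_z^2$ a.s.
\end{lemma}

We also use the standard fact that $\op\bH\le2+\sqrt\alpha$ except with probability exponentially small in $K$.

\section{Steering the Cavity}\label{sec:steer}
If $\eta_1=w$ is smooth and the coefficient is online, then $\hat b_1=\av{w'(\ba)}$ and
\begin{equation}\label{eq:two}
\begin{aligned}
\br^2&=(1+\alpha\hat b_1)\by-\bH w(\ba),\\
\bxb^2&=(1+\alpha\hat b_1)\ba+(\bI-\bS)w(\ba).
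\end{aligned}
\end{equation}
When $w$ is negligible, the iteration thus multiplies $\ba$ by a common factor to which every entry contributes.
The first lemma shows that these contributions can be chosen freely.
For $0<\delta<1/4$, let $\chi_\delta:\R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ near $\Z$ and to $1$ at distance at least $\delta/2$ from $\Z$, with $\chi_\delta'=O(\delta^{-1})$ and $\chi_\delta''=O(\delta^{-2})$.

\begin{lemma}[Prescribed derivative]\label{lem:deriv}
Let $|h|\le h_0$ and $\tau>0$. The function $w(u)=h([u]_\tau)(u-[u]_\tau)\chi_\delta(u/\tau)$ is smooth, and $w'(u)=h([u]_\tau)$ whenever $\dist(u/\tau,\Z)\ge\delta$. For an absolute constant $C_0$,
\[
|w|\le\tau h_0,\quad|w'|\le C_0h_0/\delta,\quad|w''|\le C_0h_0/(\tau\delta^2).
\]
\end{lemma}
\begin{proof}
The function vanishes near $\tau\Z$, and $[u]_\tau$ is constant between consecutive points of $\tau\Z$. The claims follow from the product rule.
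\end{proof}

The exceptional set is rarely hit. If $X$ is Gaussian with standard deviation $\sigma$, comparing a Riemann sum of its unimodal density with the integral gives
\begin{equation}\label{eq:grid}
\Pr\big(\dist(X/\tau,\Z)<\delta\big)\le2\delta(1+\tau/\sigma).
\end{equation}

Next, we let each entry adjust the common factor on a scale of its own.
Its adjustment works whatever happens on coarser scales, and is not undone by finer ones.

\begin{lemma}[Steering]\label{lem:steer}
Let $\cU\subset\R$ be open and dense, let $I_1,\dots,I_n$ be disjoint compact intervals not containing $0$, and let $K_*\in\mathbb N$ and $h_0>0$.
There are a function $h$ with $|h|\le h_0$ and a compact set $\cC\subset\cU$ with the following property.
If $K\le K_*$ and the entries of $\bu\in\R^K$ lie in $K$ different intervals $I_i$, then every entry of $(1+\alpha\av{h(\bu)})\bu$ lies in $\cC$.
\end{lemma}
\begin{proof}
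We define $h$ on one interval at a time, with finitely many values on each, and set $h=0$ elsewhere.
Start with $\epsilon_1=h_0$.
At stage $i$, let $\Sigma_i$ be the finite set of sums $\sum_{j<i}h_j$ with $h_j\in h(I_j)\cup\{0\}$.
For $u\in I_i$, consider the $\xi$ such that $(1+\alpha(s+\xi)/K)u\in\cU$ for all $s\in\Sigma_i$ and $K\le K_*$.
They form a finite intersection of open dense sets, which contains some $\xi_u$ with $|\xi_u|<\epsilon_i$.
Since $\cU$ is open, there is $d_u>0$ such that $\cU$ contains the compact set $\cC_u$ of all numbers $(1+\alpha(s+\xi)/K)u'$ with
\[
s\in\Sigma_i,\quad K\le K_*,\quad|\xi-\xi_u|\le d_u,\quad|u'-u|\le d_u.
\]
Select finitely many intervals $(u-d_u,u+d_u)$ that cover $I_i$, and give each point of $I_i$ the value $h=\xi_u$ of the first one containing it.
Let $\epsilon_{i+1}$ be the minimum of $\epsilon_i$ and the selected $d_u/n$.

Let $\cC$ be the union of the $\cC_u$ selected in all stages.
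If $u_k\in I_i$, then $\sum_lh(u_l)$ consists of an element of $\Sigma_i$ from the earlier intervals, the term $h(u_k)$, and a remainder of size at most $n\epsilon_{i+1}$ from the later intervals.
Hence the $k$th entry lies in $\cC$.
\end{proof}

\begin{lemma}\label{lem:pair}
For every $K_*\in\mathbb N$ and $\epsilon\in(0,1)$, there are smooth $w,\rho$ with $|w|,|w'|,|\rho|\le\epsilon$ and $0\le\rho'\le1$ such that, with probability at least $1-\epsilon$, the cavity \eqref{eq:two} satisfies $\rho'(\bar x_k^2)=1$ for all $k\le K$ and all $K\le K_*$.
\end{lemma}
\begin{proof}
Given $(\bH,\bx)$, each $a_k$ and each $a_k-a_l$, $k\neq l$, is a.s.\ a non-degenerate Gaussian variable.
We can therefore choose $I_1,\dots,I_n$ such that, with probability at least $1-\epsilon/3$, for every $K\le K_*$ the entries of $\ba$ lie in the interiors of different intervals.
Let $\cU$ be open and dense with Lebesgue measure at most $\epsilon$, let $\delta=\epsilon/(6K_*^2)$ and $h_0=\epsilon\delta/C_0$, and take $h$ and $\cC$ from Lemma~\ref{lem:steer}.
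Choose a smooth $\rho':\R\to[0,1]$ supported in $\cU$ and equal to $1$ on a neighbourhood of $\cC$, and let $\rho(-\infty)=0$.

Take $w$ from Lemma~\ref{lem:deriv} and let $\tau\to0$, everything else being fixed.
By \eqref{eq:grid}, $w'(\ba)=h([\ba]_\tau)$ for all $K\le K_*$ except with probability $\epsilon/3+o(1)$.
Moreover, $[\ba]_\tau\to\ba$ and $w(\ba)\to\mathbf 0$.
By \eqref{eq:two} and Lemma~\ref{lem:steer} with $\bu=[\ba]_\tau$, all cavity entries lie in the chosen neighbourhood of $\cC$ except with probability $2\epsilon/3+o(1)$.
\end{proof}

\section{Limits of State Evolution}\label{sec:main}
Our first result needs only $0<E_d<\infty$.

\begin{theorem}\label{thm:horizon}
Let $\kappa\ne0$, let $T_K\to\infty$, and set $t_K=3\lfloor T_K/3\rfloor$.
There are smooth denoisers $\eta_1,\eta_2,\dots$, not depending on $K$, with $|\eta_t'|\le|\kappa|$ and $|\eta_t|\le|\kappa|2^{-t/3}$, such that a.s.:

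(a) with the offline coefficient, $\sup_{t\ge1}e_t\to0$;

(b) with the online coefficient, $\hat b_{t_K-1}=\kappa$ for all large $K$,
\begin{equation}\label{eq:wrong}
\norm{\bxb^{t_K}-(1+\alpha\kappa)\bH\tp\by}/\sqrt K\to0,
\end{equation}
and $\liminf_Ke_{t_K}>0$.
\end{theorem}

These denoisers satisfy \cite[Assumption~1]{rta} with constants that do not depend on $t$.
For $\kappa=-2/\alpha$, the cavity at iteration $t_K$ is close to $-\bH\tp\by$, whereas SE predicts the statistics of $+\bH\tp\by$.

We now ask how fast $\eta_t'$ must vary for a failure to occur.

\begin{definition}
$\cF(L,M)$ is the set of twice continuously differentiable $\eta$ with $|\eta(0)|\le L$, $|\eta'|\le L$ and $|\eta''|\le M$.
\end{definition}

\begin{theorem}\label{thm:threshold}
Let $p$ have bounded support, and use the online coefficient.

(a) For all $T$, $L$ and $\epsilon>0$, there is $c>0$ such that, for all large $K$,
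\[
\sup_{\eta_1,\dots,\eta_T\in\cF(L,e^{cK})}\Pr\Big(\max_{t\le T+1}e_t>\epsilon\Big)\le e^{-cK}.
\]

(b) For every $c>0$, there is $\epsilon>0$ such that, for all large $K$, some $\eta_1,\eta_2\in\cF(1,e^{cK})$ give $\Pr(\hat\sigma_3-\sbar_3>\epsilon)\ge1/2$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Let $p$ have bounded support, $T\ge2$, $L\ge1$ and $M_K\ge1$.
With the online coefficient, $\max_{t\le T+1}e_t\to0$ in probability, uniformly over denoisers in $\cF(L,M_K)$, if and only if $\log M_K=o(K)$.
\end{corollary}
\begin{proof}
If $\log M_K=o(K)$, apply part (a). Otherwise $M_K\ge e^{cK}$ for some $c>0$ and infinitely many $K$, and part (b) applies.
\end{proof}

In contrast with the limit theorem of \cite{rta}, Theorem~\ref{thm:threshold}(a) does not carry over to denoisers with jumps.

\begin{theorem}\label{thm:jump}
Let $p$ have bounded support, and let $\eta_1=\eta_3=\sign$.
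There are $\epsilon,c>0$ such that, for all large $K$, some $\eta_2,\eta_4\in\cF(1,K^9)$ give
\[
\Pr(|\hat\sigma_5-\sbar_5|>\epsilon)\ \begin{cases}\ge1/(7\sqrt K)&\text{if }b_t=\hat b_t,\\ \le e^{-cK}&\text{if }b_t=\bar b_t.\end{cases}
\]
\end{theorem}

The reason is that a sufficiently small perturbation flips no hard decision.
The boundary term then corrects for a response that does not take place, and leaves a fine pattern in the cavity.
The empirical average in the next iteration turns this pattern into an error of order one.
Table~\ref{tab} collects the results.

\begin{table}[t]
\caption{SE with the online coefficient ($p$ bounded in the last three rows)}\label{tab}
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}l|l|l@{}}
\toprule
Denoisers&$T$&Constant deviation from SE\\
\midrule
fixed, with jumps&fixed&a.s.\ none in the limit \cite{rta}\\
fixed, smooth&any $T_K\to\infty$&can occur a.s.\\
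$|\eta''|\le e^{o(K)}$&fixed&probability $\le e^{-cK}$\\
$|\eta''|\le e^{cK}$&$2$&probability can be $\ge1/2$\\
$\sign$, and $|\eta''|\le K^9$&$4$&probability can be $\ge1/(7\sqrt K)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Relation to adaptive data analysis]
It is well known that the low-order digits of one empirical mean can reveal a whole sample, so that an analyst can choose a second query that overfits \cite[Sec.~2.1]{smith}.
In AMP nobody decodes these digits: both functions are fixed beforehand, and the second sees only one rescaled entry at a time.
Lemma~\ref{lem:steer} replaces the decoding.
Conversely, the union bound over coefficients in the proof of Theorem~\ref{thm:threshold}(a) is a description-length argument in the sense of \cite{dwork}.
\end{remark}

\begin{remark}[Scope]
The examples are built for the purpose.
They have rapidly varying derivatives and nearly degenerate SE covariances, so they do not contradict \cite{rv,lw}, and they say nothing about AMP with the same slicer in every iteration.
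They show that the constants of \cite[Assumption~1]{rta} guarantee neither a rate nor a growing $T$ for the online coefficient.
Theorem~\ref{thm:threshold}(a) drops the stopping rule of \cite{rv} and greatly relaxes its bound on $\eta_t''$, but it requires a bounded prior, excludes kinks and gives no explicit $c$.
\end{remark}

\section{Proofs}\label{sec:proofs}
Positive constants $C,c$ may change from line to line and never depend on $K$.

\subsection{Proof of Theorem~\ref{thm:horizon}}
Let $K_j$ be the largest $K$ with $t_K\le3j$, or $1$ if there is none.
It is finite because $T_K\to\infty$.
Take $(w_j,\rho_j)$ from Lemma~\ref{lem:pair} with $K_*=K_j$ and $\epsilon=2^{-j}\min(1,|\kappa|)$, and define the $j$th block of denoisers by
\[
\eta_{3j-2}=w_j,\qquad\eta_{3j-1}=\kappa\rho_j,\qquad\eta_{3j}=0.
\]
With either coefficient, $\bx^{3j}=\mathbf 0$ and $b_{3j}=0$.
Every block therefore starts from the residual $\by$ and the cavity $\ba$.
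For $t$ in block $j$, \eqref{eq:se} and \eqref{eq:off} give $|\sbar_t-\sbar_1|+|\bar b_t|\le C2^{-j}$.
A.s., $\op\bH$ and $\norm\by/\sqrt N$ are bounded by a constant for all large $K$.

With the offline coefficient, we thus have $\norm{\br^t-\by}+\norm{\bxb^t-\ba}\le C2^{-j}\sqrt K$ in block $j$, and hence $e_t\le e_1+C2^{-j}$.
Applying Lemma~\ref{lem:known} to the first $j$ blocks gives $\limsup_K\sup_te_t\le C2^{-j}$ for every $j$, which is (a).

By the Borel--Cantelli lemma, a.s., the conclusion of Lemma~\ref{lem:pair} holds for all but finitely many blocks.
The index $j=t_K/3$ tends to infinity and satisfies $K\le K_j$.
Hence, with the online coefficient, $\hat b_{3j-1}=\kappa$ for all large $K$.
Since $\norm{\br^{3j-1}-\by}+\norm{\bx^{3j-1}}\le C2^{-j}\sqrt K$, equation \eqref{eq:amp} gives \eqref{eq:wrong}.
Consequently, $\hat\mu_{t_K}$ converges in $W_2$ to the law of $(x,(1+\alpha\kappa)(x+\sbar_1\zt))$, while $\mu_{t_K}\to\mu_1$.
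These limits differ, because their mixed moments are $(1+\alpha\kappa)E_d$ and $E_d$.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}(a)}
Closeness in $W_2$ does not control the average of a rapidly varying $\eta_t'$.
We instead identify this average as the trace of a Jacobian and apply Stein's formula.
Stein's formula was applied to the Jacobians of iterative algorithms, for risk estimation, in \cite{bt}.
We need an exponential version, which follows from the classical Gaussian change of variables; see \cite{bz} for the variance.

\begin{lemma}\label{lem:stein}
Let $\bff:\R^K\to\R^K$ be $\Lambda$-Lipschitz with $\norm\bff\le\Lambda\sqrt K$, and let $\bg\sim\mathcal N(\mathbf 0,\bI)$. For $0<\delta\le\Lambda$,
\[
\Pr\big(|\bg\tp\bff(\bg)-\dv\bff(\bg)|>\delta K\big)\le2e^{-\delta^2K/(6\Lambda^2)}.
\]
\end{lemma}
\begin{proof}
For $|s|\le1/(2\Lambda)$, the map $\bg\mapsto\bg+s\bff(\bg)$ is a bi-Lipschitz bijection, so that
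\[
\E\big[\det(\bI+s\nabla\bff)\,e^{-s\bg\tp\bff-s^2\norm\bff^2/2}\big]=1.
\]
Since $\log|1+\omega|\ge\mathrm{Re}\,\omega-|\omega|^2$ for complex $|\omega|\le1/2$, the log-determinant is at least $s\dv\bff-s^2\Lambda^2K$.
Thus $\E[e^{s(\dv\bff-\bg\tp\bff)}]\le e^{3s^2\Lambda^2K/2}$.
Apply Markov's inequality with $s=\pm\delta/(3\Lambda^2)$.
\end{proof}

For diagonal matrices $\bD_t$ and scalars $b_t,\gamma_t$, let $\bP_0=\bY_0=\mathbf 0$ and
\begin{equation}\label{eq:jac}
\begin{aligned}
\bP_t&=-\bS\bY_{t-1}+\alpha b_{t-1}\bP_{t-1},\\
\bY_t&=\bD_t(\gamma_t\bI+\bY_{t-1}+\bP_t).
\end{aligned}
\end{equation}

\begin{lemma}[Uniform trace identity]\label{lem:trace}
Fix $T$, $A$ and $\delta>0$. For large $K$, with probability at least $1-e^{-cK}$,
\[
\max_{t\le T}\big|\tfrac1K\tr\bY_t-\gamma_tb_t\big|\le\delta
\]
simultaneously for all choices with $\op{\bD_t}\le A$, $|\gamma_t|\le A$ and $b_t=\frac1K\tr\bD_t$ for $t\le T$.
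\end{lemma}
\begin{proof}
Consider first a deterministic sequence of choices.
Along a subsequence, the $\gamma_t$ converge and the $\bD_t$ have a limiting joint distribution.
The orthogonally invariant matrix $\bS$ is asymptotically free from them \cite{cs,ms}.
That is, the normalized trace of each polynomial in $(\bS,\bD_1,\dots,\bD_T)$ converges in probability to the trace $\phi$ of that polynomial in variables $(S,D_1,\dots,D_T)$, with $S$ free from the unital algebra $\mathcal D$ generated by the $D_t$.
Here $S$ has the Marchenko--Pastur law with mean $1$ and variance $\alpha$.
Its monic orthogonal polynomials satisfy $\psi_0=1$, $\psi_1=S-1$ and
\[
(S-1)\psi_n=\psi_{n+1}+\alpha\psi_n+\alpha\psi_{n-1},\qquad n\ge1.
\]

In the algebraic free product, let $\mathcal A$ be the span of $1$ and of the alternating products of centred elements whose first factor lies in $\mathcal D$.
Every element $X$ is uniquely a finite sum $\sum_n\psi_nU_n$ with $U_n\in\mathcal A$.
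As in the Fock space model of freeness, define the shift $VX=\sum_n\psi_{n+1}U_n$.
Then, for $U\in\mathcal A$ and any $X$,
\[
(S-1)U=VU,\qquad(S-1)VX=V^2X+\alpha(1+V)X.
\]
We claim that the limits of \eqref{eq:jac} satisfy $P_t=-(1+V)Y_{t-1}$, which is trivial for $t=1$.
If it holds at $t$, then
\[
Y_t=\big[\gamma_tD_t-(D_t-b_t)VY_{t-1}\big]-b_tVY_{t-1},
\]
and the bracket lies in $\mathcal A$ because $b_t=\phi(D_t)$.
Hence $(S-1)Y_t=VY_t+\alpha b_tP_t$, which is the claim at $t+1$.
Alternating products of centred elements have zero trace, so the same display gives $\phi(Y_t)=\gamma_tb_t$.
As the sequence was arbitrary, $\frac1K\tr\bY_t-\gamma_tb_t\to0$ in probability, uniformly over deterministic choices.

Now replace $\bH$ by its Frobenius projection onto the convex set $\{\op\bH\le2+\sqrt\alpha\}$.
This changes nothing outside an event of probability $e^{-cK}$.
It makes $\frac1K\tr\bY_t$ a $(C/K)$-Lipschitz function of the standard Gaussian matrix $\sqrt N\bH$.
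Gaussian concentration around the median \cite{ledoux} then bounds the probability of a deviation $\delta/2$ by $2e^{-cK^2}$ for each choice and all large $K$.
The deviation is $C$-Lipschitz in the $\gamma_t$ and in the $\bD_t$ with the operator norm.
A union bound over a net of $(C/\delta)^{T(K+1)}$ choices ends the proof.
\end{proof}

We turn to the theorem.
For $\bb\in[-L,L]^T$, the \emph{$\bb$-run} is \eqref{eq:amp} with these coefficients; both $\bar\bb$ and $\hat\bb$ lie in this cube.
The event
\[
\cB=\big\{\op\bH\le2+\sqrt\alpha,\ \ \sigma_z/2\le\norm\bz/\sqrt N\le2\sigma_z\big\}
\]
fails with probability at most $e^{-cK}$.
By induction on $t$, whenever $\op\bH$ and $\norm\bz/\sqrt N$ are bounded, the iterates divided by $\sqrt K$ have norm at most $C$ and are $C$-Lipschitz in $(\bH,\bz/\sqrt N,\bx/\sqrt K,\bb)$, with the operator norm on $\bH$.
Below, $C$ depends only on $T$, $L$ and the model, while $c$ may also depend on a small $\delta>0$.

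Let $\hat\bz=\bz/\norm\bz$, $\bg=\sqrt N\bH\tp\hat\bz$, $\bq^t=\bx^t-\bx$ and $\gamma_t=\hat\bz\tp\br^t/\sqrt N$.
Since $\br^{t+1}=\bz-\bH\bq^t+\alpha b_t\br^t$, every run satisfies
\begin{equation}\label{eq:gamma}
\gamma_{t+1}=\norm\bz/\sqrt N+\alpha\big(b_t\gamma_t-\bg\tp\bq^t/K\big).
\end{equation}

\emph{Step 1 (The offline run):}
For the $\bar\bb$-run, let
\[
\Phi=\big|\norm\bz/\sqrt N-\sigma_z\big|+\max_{t\le T+1}\big(e_t+|\gamma_t-\sigma_z|\big).
\]
We first show that $\Phi\to0$ in probability, uniformly over $\cF(L,\infty)$.
Given $R\ge1$, the Arzel\`a--Ascoli theorem provides finitely many tuples $\eta^\circ$ from this class such that every tuple $\eta$ is within $1/R$ of one of them on $[-R,R]$.
Then
\[
|\eta_t(u)-\eta_t^\circ(u)|\le d(u)\triangleq1/R+2L(|u|-R)_+.
\]
The SE variances are bounded above and below, so $d$ has $L^2$ norm at most $C/R$ under each SE law.
By \eqref{eq:se} and \eqref{eq:off}, the values of $\sbar_t$ and $\bar b_t$ for $\eta$ and $\eta^\circ$ differ by at most $C/R$.
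By Lemma~\ref{lem:known}, the online run of $\eta^\circ$ has $\norm{d(\bxb^t)}/\sqrt K\le C/R+o(1)$, and its coefficients are within $C/R+o(1)$ of $\bar\bb$.
Its normalized iterates are therefore within $C/R+o(1)$ of those of the $\bar\bb$-run of $\eta$.
Lemma~\ref{lem:known} now gives $\Phi\le C/R+o(1)$, where the $o(1)$ involves only the finitely many $\eta^\circ$.
This proves the uniform convergence.

Thus $\mathcal E=\cB\cap\{\Phi\le\delta/2\}$ has probability at least $1/2$ for large $K$.
The set of $\bx'$ at which the section of $\mathcal E$ has probability at least $1/4$ has itself probability at least $1/4$.
Fix $\delta'>0$.
By concentration in Hamming distance \cite{ledoux}, except with probability $e^{-cK}$, $\bx$ differs from some such $\bx'$ in at most $\delta'^2K$ entries.
By Gaussian concentration, except with probability $e^{-cK}$, $(\sqrt N\bH,\bz)$ is within $\delta'\sqrt K$ of the section at $\bx'$.
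As $p$ is bounded, $(\sqrt N\bH,\bz,\bx)$ is then within $C\delta'\sqrt K$ of $\mathcal E$.
On $\cB$, $\Phi$ is $(C/\sqrt K)$-Lipschitz in these variables.
Taking $\delta'$ small gives $\Pr(\Phi>\delta)\le e^{-cK}$, uniformly over the class.

\emph{Step 2 (Stein's formula for every $\bb$):}
Fix $\bb$ and $t\le T$.
Write $\bH=\bH_\perp+\hat\bz\bg\tp/\sqrt N$ and condition on $(\bx,\bz,\bH_\perp)$, which leaves $\bg$ standard Gaussian.
We may assume that $\bz$ and $\bH_\perp$ obey the bounds in $\cB$, since otherwise $\cB$ fails.
Let $\bff(\bg)$ be $\bq^t$, computed after projecting $\bg$ onto the ball of radius $(3+\sqrt\alpha)\sqrt N$.
On $\cB$, $\bg$ lies in the interior of this ball, and Lemma~\ref{lem:stein} applies with $\Lambda=C$.

Inside the ball, let $\partial$ denote the Jacobian in $\bg$, and let $\bD_s=\mathrm{diag}(\eta_s'(\bxb^s))$.
Then $\partial\bq^0=\mathbf 0$ and
\begin{align*}
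\partial\br^s&=-\bH\partial\bq^{s-1}+\alpha b_{s-1}\partial\br^{s-1}-\hat\bz(\bq^{s-1})\tp/\sqrt N,\\
\partial\bq^s&=\bD_s\big(\gamma_s\bI+\partial\bq^{s-1}+\bH\tp\partial\br^s\big).
\end{align*}
Without the rank-one terms, this is \eqref{eq:jac}, with $\bP_s$ in place of $\bH\tp\partial\br^s$.
Hence $\partial\bq^t-\bY_t$ has rank at most $t$ and operator norm at most $C$, so that $|\dv\bff-\tr\bY_t|\le C$.
For
\[
\Psi_t(\bb)\triangleq(\bg\tp\bq^t-\tr\bY_t)/K,
\]
we obtain $\Pr(\cB\cap\{|\Psi_t(\bb)|>\delta\})\le2e^{-c_1K}$ for large $K$, where $c_1>0$ does not depend on the bound $M$ on $|\eta_s''|$.

On $\cB$, $\Psi_t$ is $C(1+M)\sqrt K$-Lipschitz in $\bb$.
If $M\le e^{c_1K/(2T)}$, a union bound over a grid of $(C(1+M)\sqrt K/\delta)^T$ points shows that, except with probability $e^{-cK}$, $|\Psi_t(\bb)|\le2\delta$ for all $\bb$ and all $t\le T$.

\emph{Step 3 (Induction):}
Work on the intersection of $\cB$ with the events of Steps~1--2 and Lemma~\ref{lem:trace}, the latter with $A=C$.
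The online run is the $\hat\bb$-run, and it has $\hat b_s=\frac1K\tr\bD_s$ exactly.
Therefore
\[
|\bg\tp\bq^t/K-\gamma_t\hat b_t|\le3\delta\qquad\text{in the online run.}
\]
Step~1 and \eqref{eq:gamma} give $|\gamma_t-\sigma_z|\le\delta$ and
\[
|\bg\tp\bq^t/K-\sigma_z\bar b_t|\le C\delta\qquad\text{in the offline run.}
\]
The quantities $\bg\tp\bq^t/K$ and $\gamma_t$ depend on $\bb$ only through $b_1,\dots,b_{t-1}$, and are $C$-Lipschitz in them.
It follows that
\[
\sigma_z|\hat b_t-\bar b_t|\le C\delta+C\max_{s<t}|\hat b_s-\bar b_s|.
\]
By induction, $\max_t|\hat b_t-\bar b_t|\le C\delta$, and so $e_t\le C\delta$ in the online run for all $t\le T+1$.
Choose $\delta$ with $C\delta\le\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}
We make Lemma~\ref{lem:steer} quantitative by giving each interval one digit of $\alpha\hat b_1$ in a large integer base $Q$.
Let $\vartheta\in(0,1]$.
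The constants $C$ and $c_0$ below depend on neither $Q$ nor $\vartheta$, and $K$ is large in terms of both.

\emph{Step 1 (The denoisers):}
Split $[1,1+\vartheta)$ into $n=\lceil Q\vartheta K\rceil$ equal intervals $I_i$, and set $\lambda_i=Q^{-2n-i}$ and $\tau=Q^{-4n}$.
With $\mathrm{frac}$ the fractional part, define $h=0$ outside these intervals and, for $u\in I_i$,
\[
\tfrac\alpha Kh(u)=-\lambda_{i+1}\big\lfloor Q\,\mathrm{frac}\big((\log u)/\lambda_i\big)\big\rfloor.
\]
This number is a multiple of $\lambda_{i+1}$ of size less than $\lambda_i$, and
\begin{equation}\label{eq:digit}
\log u+\tfrac\alpha Kh(u)\in\lambda_i\Z+[0,\lambda_{i+1}).
\end{equation}
Let $\eta_1$ be the function $w$ of Lemma~\ref{lem:deriv} with $\delta=K^{-2}$.

Let $\cC$ be the set of $u$ such that, for some $i$,
\[
\dist(u,I_i)\le K^{-2},\qquad\dist(\log u,\lambda_i\Z)\le3Q^{-1/2}\lambda_i.
\]
Its $2\tau$-neighbourhood has Lebesgue measure at most $C\vartheta Q^{-1/2}$.
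Let $\eta_2'$ be the indicator of the $\tau$-neighbourhood of $\cC$, mollified at scale $\tau$, and let $\eta_2(-\infty)=0$.
Then $0\le\eta_2'\le1$, $\eta_2'=1$ on $\cC$, and $|\eta_2|\le C\vartheta Q^{-1/2}$.
Both denoisers lie in $\cF(1,C/\tau)$.

\emph{Step 2 (Counting):}
Let $\bu=[\ba]_\tau$, and let $n_i$ count its entries in $I_i$.
Given $(\bH,\bx)$, each $a_k$ is Gaussian, with standard deviation $\sigma_z$ times the norm of a column of $\bH$.
Hence \eqref{eq:grid} gives $w'(\ba)=h(\bu)$ with probability $1-o(1)$.
By Lemma~\ref{lem:known}, with probability $1-o(1)$,
\[
2c_0\vartheta K\le\textstyle\sum_in_i\le C\vartheta K,\qquad3c_0\triangleq\min_{[1,2]}f_{\sbar_1}>0.
\]

Given $(\bx,\bz,\bH\bx)$, the vector $\ba$ is Gaussian with covariance $\hat\sigma_1^2\bm\Pi^\perp_\bx$.
With probability $1-o(1)$, we have $\hat\sigma_1\ge\sigma_z/2$ and $\norm\bx^2\ge E_dK/2$.
The entries of $\bI-\bm\Pi^\perp_\bx$ are then $O(1/K)$, so each pair $(a_k,a_l)$ has conditional density at most $C$.
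The expected number of entries of $\bu$ that share an interval is thus at most $CK^2n(\vartheta/n+\tau)^2\le C\vartheta K/Q$.
By Markov's inequality, that number is at most $C\vartheta K/Q$ with probability at least $3/4-o(1)$.

Call $k$ \emph{good} if $u_k$ is alone in some $I_i$ and $\sum_{j>i}n_jQ^{i-j}\le Q^{-1/2}$.
These sums add up over $i$ to at most $\sum_jn_j/(Q-1)$, so at most $C\vartheta KQ^{-1/2}$ indices $i$ violate the second condition.
For large $Q$, there are therefore at least $c_0\vartheta K$ good $k$.
All these events, together with $\op\bH\le2+\sqrt\alpha$ and $\hat\sigma_1=\sbar_1+o(1)$, hold with probability at least $1/2$.

\emph{Step 3 (The deviation):}
Let $k$ be good, with $u_k\in I_i$.
Since $|\alpha\hat b_1|\le K\lambda_1$, equation \eqref{eq:two} gives
\[
\log\bar x_k^2=\log u_k+\textstyle\sum_l\frac\alpha Kh(u_l)+O(K^2\lambda_1^2+\sqrt K\tau),
\]
where the error is $o(\lambda_{n+1})$.
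The terms from intervals $I_j$ with $j<i$ are multiples of $\lambda_i$.
Those with $j>i$ have total size at most $Q^{-1/2}\lambda_i$.
By \eqref{eq:digit}, and since $|\bar x_k^2-u_k|\le K^{-2}$, we get $\bar x_k^2\in\cC$.
Hence $\hat b_2\ge c_0\vartheta$.

Now $\br^3=\by-\bH\bx^2+\alpha\hat b_2\br^2$ and $\norm{\br^2-\by}=o(\sqrt K)$, so that
\[
\hat\sigma_3\ge(1+\alpha c_0\vartheta)\sbar_1-C\vartheta Q^{-1/2}-o(1).
\]
On the other hand, \eqref{eq:se} gives $\sbar_3\le\sbar_1+C\vartheta Q^{-1/2}$.
Fix $Q$ large, independently of $\vartheta$, so that $\hat\sigma_3-\sbar_3>\epsilon\triangleq\alpha c_0\vartheta\sbar_1/2$.
Given the $c$ of the statement, choose $\vartheta$ with $5Q\vartheta\log Q\le c$.
Then $C/\tau\le e^{cK}$ for large $K$.\qed

\subsection{Proof of Theorem~\ref{thm:jump}}
For the sign function, the online coefficient is $B(\hat\sigma_t)$, where $B(\sigma)=2f_\sigma(0)$ is smooth and positive.
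The vectors $\bx^1$, $\br^2$ and $\bv\triangleq\bxb^2$ of the online run do not depend on $\eta_2$ or $\eta_4$.
Set $\ell=K^{-3}$ and $\lambda=K^{-6}$.

\emph{Step 1 (Typical data):}
Let $\cG$ be the event that:
(i) $\op\bH\le2+\sqrt\alpha$, $\tr\bS\ge K/2$, and $|\hat\sigma_t-\sbar_t|\le o(1)$ for $t=1,2$, with a slow enough deterministic $o(1)$;
(ii) $\min_k|a_k|\ge K^{-2}$;
(iii) the entries of $\bv$ lie in different cells of the grid $\ell\Z$, each at distance at least $2K^{-5}$ from the grid.

We show that $\Pr(\cG)\to1$.
Part (i) follows from Lemma~\ref{lem:known} and standard bounds, and (ii) from the conditional Gaussian law of $a_k$ given $(\bH,\bx)$.
For (iii), we use Gaussian conditioning \cite{bolthausen,bm}.
By Lemma~\ref{lem:known}, the Gram matrix of $(\bx,\bx^1)/\sqrt K$ converges, and its limit is non-singular because $\sign(x+\sbar_1\zt)$ is not a function of $x$.
Given $(\bx,\bz,\bH\bx,\bH\tp\by)$, the vector $\bm\Pi^\perp_\by\br^2=-\bm\Pi^\perp_\by\bH\bx^1$ is Gaussian with covariance $N^{-1}\norm{\bm\Pi^\perp_\bx\bx^1}^2\bm\Pi^\perp_\by$.
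Its norm is therefore at least $c\sqrt N$ with probability $1-o(1)$.
Given also $\bH\bx^1$, the vector $\bv$ is Gaussian with covariance
\[
N^{-1}\norm{\bm\Pi^\perp_\by\br^2}^2\,\bm\Pi^\perp_{\bx,\bx^1}.
\]
Since $\bx$ and $\bx^1$ have bounded entries, this projector is $\bI+O(1/K)$ entrywise.
Each $v_k$ and each $v_k-v_l$, $k\ne l$, thus has conditional variance at least $c$.
By a union bound and \eqref{eq:grid}, (iii) fails with probability at most $C/K+o(1)$.

\emph{Step 2 (Random denoisers):}
Let $\zeta_0$ be the odd, continuous, $2\pi$-periodic function with slope $1$ on $(-\frac\pi4,\frac\pi4)$, slope $-1$ on $(\frac{3\pi}4,\frac{5\pi}4)$, and slope $0$ on the rest of a period.
Let $\zeta$ be $\zeta_0$ mollified at scale $K^{-2}$.
Draw independent uniform phases $\omega_j\in[0,2\pi)$, $j\in\Z$, and a uniform sign $\varsigma$, all independent of the data.
With $\Theta(u)=u/\lambda+\omega_{\lfloor u/\ell\rfloor}$, $\chi=\chi_{K^{-2}}$ and a constant $s_0\in(0,\frac12]$, set
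\begin{align*}
\eta_2(u)&=s_0\lambda\,\chi(u/\ell)\,\zeta(\Theta(u)),\\
\eta_4(u)&=\tfrac12\varsigma\lambda\,\chi(u/\ell)\sin\Theta(u).
\end{align*}
Their first derivatives are at most $\frac12+O(1/K)$ in size, and their second derivatives are $O(K^8)$.
Both thus lie in $\cF(1,K^9)$ for large $K$.

Fix data in $\cG$.
The entries of $\bth=\Theta(\bv)$ are independent and uniform modulo $2\pi$, and
\[
\bx^2=s_0\lambda\zeta(\bth),\qquad\hat b_2=s_0\av{\zeta'(\bth)}.
\]
The variable $K+\sum_k\zeta_0'(\theta_k)$ is binomial with parameters $(2K,\frac12)$, and $\zeta'(\bth)=\zeta_0'(\bth)$ except with probability $O(1/K)$.
Hence $\hat b_2=0$ with probability at least $1/(2\sqrt K)-O(1/K)$.

The variables $\ba\tp\zeta(\bth)$ and $\sum_k\cos\theta_k$ have mean zero and variance $O(K)$.
The variable $\sin(\bth)\tp\bS\zeta(\bth)$ has mean $(\sqrt2/\pi+o(1))\tr\bS\ge0.22K$.
Its gradient in $\bth$ has squared norm $O(K)$, so its variance is $O(K)$ by the Poincar\'e inequality on the torus.
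By Chebyshev's inequality, with probability at least $1/(3\sqrt K)$ over the phases,
\begin{equation}\label{eq:rare}
\begin{gathered}
\hat b_2=0,\qquad|\ba\tp\zeta(\bth)|\le K^{4/5},\\
|\av{\cos\bth}|\le K^{-1/5},\qquad\sin(\bth)\tp\bS\zeta(\bth)\ge K/5.
\end{gathered}
\end{equation}

\emph{Step 3 (The deviation):}
Assume \eqref{eq:rare}.
Then $\br^3=\by-\bH\bx^2$ and $\bxb^3=\ba+(\bI-\bS)\bx^2$.
Since $\norm{\bx^2}\le K^{-11/2}$, property (ii) shows that no sign changes, so $\bx^3=\bx^1$.
Moreover,
\[
\hat\sigma_3^2-\hat\sigma_1^2=\big(\norm{\bH\bx^2}^2-2\ba\tp\bx^2\big)/N=o(\lambda),
\]
and thus $\hat b_3-\hat b_1=o(\lambda)$.
Up to errors of norm $o(\lambda\sqrt K)$, it follows that
\[
\br^4=\br^2-\alpha\hat b_1\bH\bx^2,\qquad\bxb^4=\bv-\alpha\hat b_1\bS\bx^2.
\]
Each $\bar x_k^4$ is within $CK^{-11/2}$ of $v_k$.
By (iii), it lies in the same cell, in the part where $\chi=1$.
With $m=\alpha s_0\hat b_1$, the inequality $\cos(\theta-u)\ge\cos\theta+u\sin\theta-u^2/2$ and \eqref{eq:rare} give
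\begin{align*}
2\varsigma\hat b_4&=\av{\cos(\bth-m\bS\zeta(\bth))}+o(1)\\
&\ge m/5-m^2\op\bS^2/2-o(1).
\end{align*}
Since $\hat b_1=B(\sbar_1)+o(1)$, a small enough constant $s_0$ makes $|\hat b_4|\ge c$.

Finally, $\br^5=\by+\alpha\hat b_4\br^2$ up to an error of norm $o(\sqrt K)$, and changing $\varsigma$ reverses the sign of $\hat b_4$.
The average of $\hat\sigma_5^2$ over the two signs is therefore $\sbar_1^2+\alpha^2\hat b_4^2\sbar_2^2+o(1)$.
As $|\eta_4|\le\lambda$, SE gives $\sbar_5=\sbar_1+O(\lambda)$.
For at least one sign, $\hat\sigma_5-\sbar_5$ thus exceeds a constant $\epsilon>0$.
Over the data and the denoisers, this event has probability at least $\Pr(\cG)/(6\sqrt K)\ge1/(7\sqrt K)$.
By Fubini's theorem, some deterministic choice of the phases and the sign attains this bound.

With the offline coefficient, all $\bar b_t$ are bounded and $|\bar b_4|\le\lambda/\sigma_z$, so $\hat\sigma_5=\hat\sigma_1+O(\lambda)$ on $\cB$.
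Given $\bx$, the entries of $\by$ are independent $\mathcal N(0,\sigma_z^2+\norm\bx^2/N)$ variables.
Hoeffding's inequality and the $\chi^2$ tail bound give $\Pr(|\hat\sigma_1-\sbar_1|>\epsilon/2)\le e^{-cK}$, which proves the second bound.\qed

\section{Conclusion}
The online and offline Onsager coefficients agree in the limit for fixed denoisers and a fixed number of iterations, but need not agree once either restriction is lifted.
Under the assumptions of \cite{rta}, the online coefficient guarantees no growing number of iterations, even for smooth denoisers.
For bounded priors, a fixed $T\ge2$ and no jumps, uniform SE holds exactly when the bound on the second derivative is subexponential in $K$.
With hard decisions, a polynomial bound already allows a failure probability of order at least $K^{-1/2}$.
We leave open whether convergence in probability remains uniform with jumps and subexponential second derivatives.

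\end{document}
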